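\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Mq}{\mathbb{M}^{(q)}}
\newcommand{\PD}{\R_{{\rm sym},+}^{q\times q}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}

\begin{document}

\title{Geodesic Coercivity and Scatter Estimators\\ with Arbitrary Geodesically Convex Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D\"umbgen and Tyler (2016) characterized geodesic coercivity of the objective function behind $M$-functionals of scatter and analyzed six orthogonally invariant penalties. We treat all lower semicontinuous, geodesically convex penalties, including constraints. Every distribution has a canonical flag of subspaces. We show that this flag and its masses decide coercivity for almost every flag-preserving linear image of the distribution; for logarithmic losses a stability condition is assumed. For orthogonally invariant penalties we obtain an explicit necessary and sufficient condition without an exceptional set. As a consequence, under any scale-invariant penalty, the usual robust objective functions are coercive for the same samples as the Gaussian one, up to a null set, and Tyler's objective function needs at most one more observation. For smooth losses such as those of the $t$-distributions, almost sure uniqueness carries over from the Gaussian estimator as well. The main tool is a Jensen-type inequality which holds at generic bases in the space of directions at infinity.
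\end{abstract}

\section{Introduction}

The $M$-estimators of scatter \cite{Maronna,Tyler} exist only if the data do not concentrate on subspaces. With fewer observations than dimensions one therefore adds a penalty or imposes a structure. If the penalty or structure is geodesically convex, then so is the whole problem \cite{Auderset,Wiesel}. The minimizers then form a nonempty compact set precisely when the objective function is geodesically coercive.

Building on \cite{KT,DPS}, D\"umbgen and Tyler \cite[Theorem~4.4]{DT} characterized coercivity in the unpenalized case by inequalities for the masses of subspaces. They also expressed coercivity through slopes along geodesic rays and computed these slopes for six penalties, all of them functions of the eigenvalues. Particular penalties are treated in \cite{OT,Pascal,Sun}, particular constraints in \cite{ST,STW}, and the Gaussian loss in \cite{AKRS,TY}. The most general existence results we know are those of Yi and Tyler \cite{YT}, who allow nonsmooth geodesically convex penalties and constraints. Their conditions are sufficient ones. They are either inherited from the unpenalized problem or make no use of the data beyond the mass at the origin. This leaves open which features of the data matter for a general penalty, and whether a robust estimator may need more observations than its Gaussian counterpart.

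We answer both questions. Our main result, Theorem~\ref{thm:main}, concerns an arbitrary penalty and an arbitrary distribution. It shows that, generically, coercivity depends on the distribution only through one flag of subspaces and its masses. The penalty need not be invariant, smooth or finite, and an exceptional set cannot be avoided in this generality. For orthogonally invariant penalties, Theorem~\ref{thm:spectral} gives a criterion without exceptional set, which contains both coercivity statements of \cite[Theorem~4.4]{DT}. Theorem~\ref{thm:samples} then reduces almost sure coercivity of a robust objective function to the Gaussian problem and one scalar inequality, and it transfers almost sure uniqueness. Throughout, we do not distinguish between problems without minimizers and problems with an unbounded set of minimizers.

Several tools are borrowed. Slopes of convex functions on the boundary at infinity are studied by Kapovich, Leeb and Millson \cite{KLM} and by Hirai \cite{Hirai}. Our flag is the Harder--Narasimhan filtration, which appears for measures in \cite{KLM}. For models given by algebraic groups, statements about generic data can be drawn from invariant theory, as in \cite{AKRS}. A general penalty has no algebraic structure, and Theorem~\ref{thm:jensen} is our substitute for it.

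Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:slopes} develops the geometry. The statistical results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:proofs} contains the proofs, with two auxiliary lemmas in Appendix~\ref{sec:aux}.

\section{Background and Notation}
\label{sec:background}

We write $\PD$ for the set of positive definite $q\times q$ matrices, $\Mq$ for those with determinant one, and $D(\lambda)$ for the diagonal matrix with diagonal $\lambda\in\R^q$. The metric
\[
 d_g(\Sigma_0,\Sigma_1):=\bigl\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\bigr\|,
\]
with the Frobenius norm, has the geodesics
\[
 \Sigma_{B,\lambda}(t):=B\,D(e^{-t\lambda})\,B^\top ,
\]
where $\lambda\in\R^q$ and $B=[b_1,\ldots,b_q]$ is nonsingular. We identify $B$ with the basis of its columns. Closed balls are compact, and the distance between two geodesics is a convex function of $t$ \cite[Chapters~II.2 and~II.10]{BH}. A function is \emph{g-convex} if it is convex along geodesics. It is \emph{g-coercive} if it tends to $\infty$ as $d_g(I_q,\Sigma)\to\infty$.

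\paragraph{Losses.}
Let $\rho:(0,\infty)\to\R$ be non-decreasing and non-constant, with $\rho(e^t)$ convex in $t$. Then $\psi(s):=s\rho'(s+)$ is non-decreasing on $(0,\infty)$. We put
\[
 a_0:=\psi(0+),\qquad a_\infty:=\psi(\infty)\in(0,\infty],\qquad
 \sigma(t):=a_\infty t^+-a_0t^- ,
\]
with $0\cdot\infty:=0$. All distributions $Q$ on $\R^q$ are assumed to satisfy $\int_{x\ne0}\psi(c\|x\|^2)\,Q(dx)<\infty$ for every $c>0$. Then
\[
 L_\rho(\Sigma,Q):=\int_{x\ne0}\bigl[\rho(x^\top\Sigma^{-1}x)-\rho(\|x\|^2)\bigr]\,Q(dx)+\log\det\Sigma
\]
is finite, continuous and g-convex in $\Sigma$ \cite[Proposition~4.1 and Theorem~4.2]{DT}. The Gaussian loss is $\rho(s)=s$, and Tyler's loss is $\rho(s)=q\log s$.

\paragraph{Penalties.}
A \emph{penalty} is any lower semicontinuous, g-convex function $\pi:\PD\to(-\infty,\infty]$ which is not identically $\infty$. A closed g-convex constraint is represented by its indicator, equal to $0$ on the set and $\infty$ elsewhere. We study
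\[
 f_Q:=L_\rho(\cdot,Q)+\pi
 \qquad\text{and write}\qquad h:=\log\det+\pi .
\]

\paragraph{The unpenalized case.}
The coercivity statements of \cite[Theorem~4.4]{DT} are as follows. If $a_0=0$ and $a_\infty>q$, then $L_\rho(\cdot,Q)$ is g-coercive if and only if
\begin{equation}\label{eq:DT}
 Q(\V)<1-(q-\dim\V)/a_\infty\quad\text{for all subspaces }\V\ne\R^q .
\end{equation}
For Tyler's loss and $Q(\{0\})=0$, it is g-coercive on $\Mq$ if and only if $Q(\V)<\dim(\V)/q$ whenever $0<\dim\V<q$.

\section{Geodesic Slopes}
\label{sec:slopes}

\subsection{A geometry for directions at infinity}

The \emph{rate function} of the ray $(\Sigma_{B,\lambda}(t))_{t\ge0}$ is defined for $x\ne0$ by
\[
 w_{B,\lambda}(x):=\lim_{t\to\infty}t^{-1}\log\bigl(x^\top\Sigma_{B,\lambda}(t)^{-1}x\bigr)
 =\max\{\lambda_i:(B^{-1}x)_i\ne0\}.
\]
Let $\RR$ be the set of all rate functions. If $w=w_{B,\lambda}$, we say that $B$ \emph{splits} $w$. The sets $\{w\le s\}\cup\{0\}$ are subspaces, and their dimensions determine the \emph{weights} $\lambda_i$ up to order. We write $\|w\|:=\|\lambda\|$, and $w(\V)$ for the maximum of $w$ on $\V\setminus\{0\}$. For every $w\in\RR$ and every basis $B$,
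\begin{equation}\label{eq:order}
 w\le w_{B,\lambda}\ \text{ pointwise}\quad\Longleftrightarrow\quad w(b_i)\le\lambda_i\ \text{ for all }i .
\end{equation}

The space $\RR$ is the Euclidean cone over the Tits boundary of $\PD$. We use the following standard facts; see \cite[Chapters~II.9 and~II.10]{BH} and \cite{Cornut,Hirai}.

\begin{itemize}
\item[(R1)] For each $\Sigma_o\in\PD$, every $w\in\RR$ is the rate function of exactly one ray starting at $\Sigma_o$. Rays with the same rate function stay at bounded distance.
\item[(R2)] Any two rate functions are split by a common basis. The formula $d_\infty(w_{B,\lambda},w_{B,\nu}):=\|\lambda-\nu\|$ makes $\RR$ a complete CAT(0) space, with geodesics $s\mapsto w_{B,(1-s)\lambda+s\nu}$, $0\le s\le1$.
\end{itemize}
In particular, $w\mapsto w(x)$ is convex and $1$-Lipschitz for each $x\neq0$, and nonsingular matrices $G$ act isometrically by $w_{B,\lambda}\mapsto w_{GB,\lambda}$. As in every complete CAT(0) space, closures of convex sets are convex, and the following statements hold \cite[Propositions~II.2.4 and~II.2.7]{BH}.
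\begin{itemize}
\item[(R3)] Each point $u$ has a nearest point $v$ in any nonempty closed convex set $C$, and $d_\infty(u,v)^2\le d_\infty(u,z)^2-d_\infty(v,z)^2$ for all $z\in C$.
\item[(R4)] For a nonempty bounded set $O$, the function $v\mapsto\sup_{z\in O}d_\infty(v,z)$ has a unique minimizer, the circumcenter of $O$.
\end{itemize}

\subsection{Slopes and coercivity}

Let $f:\PD\to(-\infty,\infty]$ be lower semicontinuous and g-convex, with $f(\Sigma_o)<\infty$. If $\Sigma(\cdot)$ is the ray from $\Sigma_o$ with rate function $w$, the \emph{slope} of $f$ in direction $w$ is
\[
 f^\infty(w):=\lim_{t\to\infty}\frac{f(\Sigma(t))-f(\Sigma_o)}{t}\in(-\infty,\infty].
\]
The next lemma adapts known facts \cite{DT,Hirai,KLM} to functions with infinite values.

\begin{Lemma}\label{lem:slopes}
\textbf{(i)} The function $f^\infty$ does not depend on $\Sigma_o$. It is positively homogeneous and convex on $\RR$, and $f^\infty(w)\ge-C\|w\|$ for some constant $C$.

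\noindent\textbf{(ii)} The following are equivalent: $f$ is g-coercive; its minimizers form a nonempty compact set; $f^\infty(w)>0$ for all $w\ne0$; there is a $c>0$ with $f^\infty(w)\ge c\|w\|$ for all $w$.

\noindent\textbf{(iii)} Let $f_1,f_2,\ldots$ be such functions, all finite at $\Sigma_o$. If $f_k^\infty(w)$ increases to a limit in $(0,\infty]$ for each $w\ne0$, then $f_k$ is g-coercive for large $k$.
\end{Lemma}

Slopes add when computed from a common starting point. Hence the formula for the slope of $L_\rho$ in \cite[Proposition~4.3]{DT} gives
\begin{equation}\label{eq:slope}
 f_Q^\infty(w)=\int_{x\ne0}\sigma(w(x))\,Q(dx)+h^\infty(w),
 \qquad h^\infty(w_{B,\lambda})=\pi^\infty(w_{B,\lambda})-\sum_{i=1}^q\lambda_i .
\end{equation}

\subsection{A Jensen inequality for generic bases}
\label{subsec:jensen}

Fix a flag $\{0\}=\W_0\subsetneq\W_1\subsetneq\cdots\subsetneq\W_m=\R^q$. Put $q_j:=\dim\W_j$, and call $J_j:=\{q_{j-1}+1,\ldots,q_j\}$ the $j$th \emph{block}. A basis $B$ is \emph{adapted} if $b_1,\ldots,b_{q_j}$ span $\W_j$ for every $j$. The group
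\[
 \GG:=\{G\in\R^{q\times q}:G\W_j=\W_j\text{ for all }j\}
\]
acts simply transitively on the adapted bases. Both $\GG$ and the set of adapted bases are open subsets of linear spaces. Lebesgue measure and polynomials on them refer to these spaces.

Let $\KK$ be the cone of vectors in $\R^q$ which are non-decreasing and constant on each block. For $t\in\KK$, the function $w_t:=w_{B,t}$ is the same for all adapted bases $B$. Let $\bar\lambda$ denote the Euclidean projection of $\lambda\in\R^q$ onto $\KK$.

\begin{Theorem}\label{thm:jensen}
Let $C\subset\RR$ be convex and $\epsilon>0$. There is a nonzero polynomial $P$ such that, for all adapted bases $B$ with $P(B)\ne0$ and all $\lambda\in[-1,1]^q$,
\[
 w_{B,\lambda}\in C\quad\Longrightarrow\quad d_\infty(w_{\bar\lambda},C)<\epsilon .
\]
\end{Theorem}

The point $w_{\bar\lambda}$ is the center of the orbit $\{w_{B,\lambda}:B\text{ adapted}\}$. Applied to countably many sublevel sets of a lower semicontinuous convex function $F$, the theorem gives $F(w_{\bar\lambda})\le F(w_{B,\lambda})$ for almost every $B$. Thus Jensen's inequality holds at almost every single point of the orbit, without averaging.

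\section{Penalized $M$-functionals of scatter}
\label{sec:main}

\subsection{The canonical flag}

Given $Q$, start with $\W_0:=\{0\}$. As long as $\W_{j-1}\ne\R^q$, let $\W_j$ be the largest subspace $\V\supsetneq\W_{j-1}$ maximizing
\[
 Q(\V\setminus\W_{j-1})\big/(\dim\V-q_{j-1}).
\]
From now on, the notation of Section~\ref{subsec:jensen} refers to this \emph{canonical flag}. We call $E_j:=\W_j\setminus\W_{j-1}$ the $j$th \emph{layer} and set
\[
 p_j:=Q(E_j),\qquad \theta_j:=\frac{p_j}{q_j-q_{j-1}},\qquad \mu_i:=\theta_j\ \text{ for }i\in J_j .
\]

\begin{Lemma}\label{lem:flag}
The canonical flag is well-defined, $\theta_1>\cdots>\theta_m\ge0$, and
\begin{equation}\label{eq:layer}
 Q(\V\setminus\W_{j-1})\le\theta_j(\dim\V-q_{j-1})\quad\text{for }\W_{j-1}\subset\V\subset\W_j .
\end{equation}
For any distribution $Q'$ with the same layer masses which satisfies \eqref{eq:layer}, there is a random adapted basis $B$ such that $Q'=\sum_{i=1}^q\mu_i\LL(b_i)$ on $\R^q\setminus\{0\}$. The vectors $b_i$ with $\mu_i=0$ may be fixed in advance.
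\end{Lemma}

We say that $Q$ has \emph{stable layers} if \eqref{eq:layer} is strict whenever $p_j>0$ and $\W_{j-1}\subsetneq\V\subsetneq\W_j$.

\subsection{Arbitrary penalties}

For $G\in\GG$ let $Q^G:=\LL(GX)$, where $X\sim Q$. All these distributions have the same canonical flag and the same layer masses. We compare them with
\[
 Q^*:=Q(\{0\})\,\delta_0+\sum_{j=1}^m p_j\,\mathrm{Unif}\{x\in\W_j:\|x\|=1\},
\]
which retains no other information about $Q$. By \eqref{eq:slope},
\begin{equation}\label{eq:star}
 f_{Q^*}^\infty(w)=\sum_{j=1}^m p_j\,\sigma(w(\W_j))+h^\infty(w).
\end{equation}

\begin{Theorem}\label{thm:main}
Let $\pi$ be an arbitrary penalty.

\noindent\textbf{(a)} If $f_{Q^*}$ is not g-coercive, then $f_{Q^G}$ is g-coercive for no $G\in\GG$.

\noindent\textbf{(b)} Suppose that $f_{Q^*}$ is g-coercive, and that $\psi$ is non-constant or $Q$ has stable layers. Then $f_{Q^G}$ is g-coercive for almost all $G\in\GG$. If $Q$ has finite support, the exceptional matrices lie in the zero set of a nonzero polynomial.
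\end{Theorem}

The exceptional set can be nonempty, see Example~\ref{ex:corr}. The condition on $\psi$ or $Q$ cannot be dropped either. For Tyler's loss on $\Mq$ and $Q$ uniform on a basis of $\R^q$, $q\ge2$, the function $f_{Q^*}$ is g-coercive but no $f_{Q^G}$ is.

\subsection{Orthogonally invariant penalties}

Suppose that $\pi(U\Sigma U^\top)=\pi(\Sigma)$ for all orthogonal $U$. Then $\phi(\lambda):=\pi(D(e^{-\lambda}))$ is convex and permutation invariant on $\R^q$. Let $\phi^\infty(t):=\lim_{s\to\infty}\phi(\lambda_o+st)/s$ be its recession function, where $\phi(\lambda_o)<\infty$.

\begin{Theorem}\label{thm:spectral}
Let $\pi$ be orthogonally invariant and $Q\ne\delta_0$. Call the problem degenerate if all of the following hold: $\psi$ is constant, $m=1$, the layer is not stable, and $\pi$ is a function of $\det\Sigma$. Then $f_Q$ is g-coercive if and only if the problem is not degenerate and
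\begin{equation}\label{eq:spectral}
 \sum_{i=1}^q\bigl(\mu_i\sigma(t_i)-t_i\bigr)+\phi^\infty(t)>0\quad\text{for all }t\in\KK\setminus\{0\}.
\end{equation}
\end{Theorem}

\begin{Remark}[The unpenalized case]
For $\pi=0$ and $a_0=0$, condition \eqref{eq:spectral} reads $(1-Q(\W_j))a_\infty>q-q_j$ for $0\le j<m$. This is \eqref{eq:DT}, which therefore needs checking for $m$ subspaces only. For Tyler's loss, $Q(\{0\})=0$ and the indicator of $\Mq$, the vector $t=(1-q\mu_i)_i$ violates \eqref{eq:spectral} unless $m=1$. For $m=1$, non-degeneracy means $Q(\V)<\dim(\V)/q$ for all proper subspaces $\V\ne\{0\}$.
\end{Remark}

\subsection{Uniqueness}

Call $\pi$ \emph{rigid} if it is finite and affine on an entire geodesic whenever it is so on a nondegenerate segment of it. Strictly g-convex penalties, real-analytic penalties and indicators of complete totally geodesic submanifolds are rigid, and so are sums of rigid penalties. Call $Q$ \emph{decomposable} if $Q(\V\cup\V')=1$ for subspaces with $\V\cap\V'=\{0\}$ and $Q(\V),Q(\V')<1$.

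\begin{Proposition}\label{prop:unique}
Let $\pi$ be rigid, and assume one of the following:
\begin{itemize}
\item[(i)] $\psi$ is constant or strictly increasing;
\item[(ii)] $\psi$ is strictly increasing on $\{\psi<a_\infty\}$, and $Q$ is not decomposable.
\end{itemize}
Then $f_Q$ has exactly one minimizer if and only if it is g-coercive.
\end{Proposition}

For $\pi=0$, the uniqueness statement in \cite[Theorem~4.4(a)]{DT} needs no counterpart of the condition on $Q$ in (ii). With a penalty it cannot be omitted, see Example~\ref{ex:huber}.

\subsection{Comparison with the Gaussian estimator}

Let $Q_n$ be the empirical distribution of nonzero vectors $x_1,\ldots,x_n$, and let $\W$ be their span. With $S_n:=n^{-1}\sum_ix_ix_i^\top$, define
\[
 g_n(\Sigma):=\tr(\Sigma^{-1}S_n)+h(\Sigma),\qquad
 a_\pi(\W):=\sup\{-h^\infty(w):w\in\RR,\ w(\W)\le1\}.
\]
Below, ``almost all samples'' refers to Lebesgue measure on $\R^{q\times n}$. The penalty is \emph{scale-invariant} if $\pi(c\Sigma)=\pi(\Sigma)$ for all $c>0$.

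\begin{Theorem}\label{thm:samples}
Let $\pi$ be an arbitrary penalty and $n\ge1$.

\noindent\textbf{(a)} Let $a_0=0$. For almost all samples, $f_{Q_n}$ is g-coercive if and only if $g_n$ is g-coercive and $a_\infty>a_\pi(\W)$. Whenever $g_n$ is g-coercive, $a_\pi(\W)$ is finite, and it equals $q$ if $\pi$ is scale-invariant.

\noindent\textbf{(b)} Let $\rho$ be twice continuously differentiable with $\psi'>0$. If $g_n$ has at most one minimizer for almost all samples, then the same is true of $f_{Q_n}$.

\noindent\textbf{(c)} Let $\pi$ be scale-invariant and $\rho(s)=q\log s$. If $f_{Q_n}$ is g-coercive on $\Mq$, then $g_n$ is g-coercive. If $g_n$ is g-coercive for almost all samples of size $n$, then $f_{Q_{n+1}}$ is g-coercive on $\Mq$ for almost all samples of size $n+1$.
\end{Theorem}

For instance, take any scale-invariant penalty or constraint for which the Gaussian estimator exists and is unique for almost all samples of size $n$. Then the same holds for the $t$-loss $\rho(s)=(\nu+q)\log(\nu+s)$, for every $\nu>0$. The additional observation in (c) is needed already for $\pi=0$ and $q\ge2$.

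\section{Examples}
\label{sec:examples}

\begin{Example}[Shrinking the correlations]\label{ex:corr}
Let $R(\Sigma)$ be the correlation matrix of $\Sigma$. For $\alpha>0$ consider
\[
 \pi(\Sigma):=-\alpha\log\det R(\Sigma)=\alpha\Bigl(\sum_i\log\Sigma_{ii}-\log\det\Sigma\Bigr).
\]
This penalty is g-convex, scale-invariant and rigid, but not orthogonally invariant. Let $n<q$, and let $S_n$ have a positive diagonal. Since $R(\Sigma)\le qI_q$,
\[
 g_n(\Sigma)\ge\sum_i\Bigl(\frac{(S_n)_{ii}}{q\Sigma_{ii}}+\log\Sigma_{ii}\Bigr)-(\alpha-1)\log\det R(\Sigma),
\]
so $g_n$ is g-coercive if $\alpha>1$. For $\alpha\le1$ it is not, because $g_n(S_n+\delta I_q)$ is bounded above as $\delta\downarrow0$. Hence, for every loss with $a_0=0$ and $a_\infty>q$ and for almost all samples, $f_{Q_n}$ is g-coercive exactly when $\alpha>1$. The same threshold applies to Tyler's loss on $\Mq$ if $n\ge2$.

Exceptional samples exist. Take $q=3$, $a_0=0$, $a_\infty=4$, $x_1=(1,1,0)^\top$ and $x_2=(0,0,1)^\top$. The slope of $f_{Q_2}$ along $D(e^{-t},e^{-t},1)$ is $4/2-2=0$ for every $\alpha$.
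\end{Example}

\begin{Example}[The distance penalty]
Take Tyler's loss, $Q(\{0\})=0$ and $\pi(\Sigma)=\alpha\|\log\Sigma\|$ with $\alpha>0$. Here $\phi^\infty(t)=\alpha\|t\|$, and $(1-q\mu_i)_i\in\KK$. By Theorem~\ref{thm:spectral} and the Cauchy--Schwarz inequality, $f_Q$ is g-coercive if and only if
\[
 \alpha^2>\sum_{i=1}^q(q\mu_i-1)^2 .
\]
Unlike \eqref{eq:DT}, this condition couples the masses of all subspaces in the flag. It reflects the known link between steepest slopes and Harder--Narasimhan filtrations \cite{HS,KLM}.
\end{Example}

\begin{Example}[Huber's loss under a constraint]\label{ex:huber}
Let $q=2$, let $\pi$ be the indicator of $\mathbb{M}^{(2)}$, and let $Q$ be uniform on $(2,0)^\top$ and $(0,2)^\top$. Take $\rho(s)=3s$ for $s\le1$ and $\rho(s)=3+3\log s$ for $s>1$. Then $f_Q$ is g-coercive by Theorem~\ref{thm:spectral}. The bound $\rho(s)\ge3+3\log s$ and Hadamard's inequality give $f_Q\ge0$. Equality holds at all matrices $D(e^t,e^{-t})$ with $|t|\le\log4$.
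\end{Example}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:slopes}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:slopes}]
Let $\Sigma(\cdot)$ be the ray from $\Sigma_o$ with rate function $w$, and let $\Gamma(t)$ stay at bounded distance from $\Sigma(t)$. Fix $s>0$. The point at fraction $s/t$ of the geodesic from $\Sigma_o$ to $\Gamma(t)$ has distance at most $(s/t)\,d_g(\Gamma(t),\Sigma(t))\to0$ from $\Sigma(s)$. Convexity and lower semicontinuity give $f(\Sigma(s))\le f(\Sigma_o)+s\liminf_t f(\Gamma(t))/t$. Hence
\begin{equation}\label{eq:liminf}
 f^\infty(w)\le\liminf_{t\to\infty}f(\Gamma(t))/t .
\end{equation}
With (R1), this proves independence of $\Sigma_o$.

For convexity, let $\Gamma(t)$ be the point at fraction $s\in(0,1)$ between the time-$t$ points of the rays from $\Sigma_o$ with rate functions $w_{B,\lambda}$ and $w_{B,\nu}$. By (R1) and convexity of the distance, $\Gamma(t)$ stays at bounded distance from $\Sigma_{B,(1-s)\lambda+s\nu}(t)$. Now \eqref{eq:liminf} and g-convexity of $f$ give the required inequality. Homogeneity is clear. The lower bound holds because $f$ is bounded below on the unit sphere around $\Sigma_o$.

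Parametrize the unit speed rays from $\Sigma_o$ by the compact sphere of their initial velocities. The difference quotient defining $f^\infty$ is lower semicontinuous on this sphere and non-decreasing in $t$. If all slopes are positive, compactness provides $t,c>0$ such that all quotients at time $t$ are at least $c$. Then $f^\infty(w)\ge c\|w\|$, and $f$ is g-coercive. A g-coercive function has a nonempty compact set of minimizers. If this set is nonempty and compact, we take $\Sigma_o$ in it and see that all slopes are positive. This proves (ii). For (iii), the sets $\{f_k^\infty>0\}$ form an increasing open cover of the same sphere.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:jensen}]
\emph{Step 1: Generic points of an orbit are farthest points.}
Fix $\lambda\in\R^q$ and $v\in\RR$, and choose $c<c'$ enclosing all $\lambda_i$ and all weights of $v$. Put $\V_s:=\{v\le s\}\cup\{0\}$ and $\U_t(B):=\mathrm{span}(b_i:\lambda_i\le t)$. In a common splitting basis, let $v$ and $w_{B,\lambda}$ have weight vectors $\nu$ and $\lambda'$. Then
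\begin{align*}
 \sum_i(\nu_i-c)(\lambda_i'-c)
 &=\int_c^{c'}\!\!\int_c^{c'}\#\{i:\nu_i>s,\ \lambda_i'>t\}\,ds\,dt\\
 &=\int_c^{c'}\!\!\int_c^{c'}\bigl(q-\dim(\V_s+\U_t(B))\bigr)\,ds\,dt .
\end{align*}
So, up to a term which does not depend on $B$, the squared distance $d_\infty(v,w_{B,\lambda})^2$ equals $2\iint\dim(\V_s+\U_t(B))\,ds\,dt$. Only finitely many different functions $B\mapsto\dim(\V_s+\U_t(B))$ occur. Each is the rank of a matrix depending affinely on $B$, so it attains its maximum over the adapted bases wherever a suitable nonzero minor does not vanish. The product of these minors is a nonzero polynomial $P_{v,\lambda}$, and
\[
 P_{v,\lambda}(B)\ne0\quad\Longrightarrow\quad
 d_\infty(v,w_{B,\lambda})=r(v):=\max_{B'\ \text{adapted}}d_\infty(v,w_{B',\lambda}).
\]

\emph{Step 2: The circumcenter.}
The orbit $\{w_{B,\lambda}:B\text{ adapted}\}$ is bounded and $\GG$-invariant. By (R4), its circumcenter is fixed by $\GG$. Since $\GG$ is transitive on each set $\W_j\setminus\W_{j-1}$, a fixed rate function is constant on each of them. These constants are non-decreasing in $j$, because $\W_j\setminus\W_{j-1}$ spans $\W_j$. So the circumcenter has the form $w_t$ with $t\in\KK$. For $t\in\KK$ we have $r(w_t)=\|t-\lambda\|$, so the circumcenter is $w_{\bar\lambda}$. Consequently, for every $v\in\RR$,
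\begin{equation}\label{eq:far}
 P_{v,\lambda}(B)\ne0\quad\Longrightarrow\quad d_\infty(v,w_{B,\lambda})\ge\|\lambda-\bar\lambda\| .
\end{equation}

\emph{Step 3: Projection onto $C$.}
We may assume $C\ne\emptyset$. Let $\Lambda\subset[-1,1]^q$ be a finite $\delta$-net. For $\nu\in\Lambda$, let $v_\nu$ be the point nearest to $w_{\bar\nu}$ in the closure of $C$. Define $P:=\prod_{\nu\in\Lambda}P_{v_\nu,\nu}$.

Suppose that $P(B)\ne0$ and $z:=w_{B,\lambda}\in C$. Choose $\nu\in\Lambda$ with $\|\nu-\lambda\|\le\delta$, and put $r:=\|\nu-\bar\nu\|\le\sqrt q$. Then $d_\infty(w_{\bar\nu},z)\le r+\delta$, whereas $d_\infty(v_\nu,z)\ge(r-\delta)^+$ by \eqref{eq:far}. Thus (R3) gives
\[
 d_\infty(w_{\bar\nu},v_\nu)^2\le4\delta(\sqrt q+\delta).
\]
Since $\|\bar\nu-\bar\lambda\|\le\delta$, the assertion follows for sufficiently small $\delta$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

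We repeatedly use that $\V\mapsto Q(\V)$ is upper semicontinuous on each Grassmannian, by Fatou's lemma. It therefore attains its maximum over the subspaces of a given dimension lying between two given subspaces. In particular, strict inequalities such as those defining stable layers hold with a uniform gap.

\begin{proof}[\bf Proof of Lemma~\ref{lem:flag}]
The maximal ratio $\theta$ in step $j$ is attained. On the subspaces $\V\supset\W_{j-1}$, the function $\Delta(\V):=Q(\V\setminus\W_{j-1})-\theta(\dim\V-q_{j-1})$ is non-positive and satisfies
\[
 \Delta(\V+\V')+\Delta(\V\cap\V')\ge\Delta(\V)+\Delta(\V').
\]
Its zeros are therefore closed under sums, and there is a largest one, $\W_j$. This gives \eqref{eq:layer}. If $\theta_{j+1}\ge\theta_j$, then $\W_{j+1}$ would be a larger zero, which is impossible. For the random basis, apply Lemma~\ref{lem:basis} to each layer with $p_j>0$. If $p_m=0$, complete the basis by fixed vectors.
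\end{proof}

The next lemma applies Theorem~\ref{thm:jensen} to a distribution carried by one basis.

\begin{Lemma}\label{lem:one}
Let $a_\infty<\infty$, and let $f_{Q^*}$ be g-coercive. There are nonzero polynomials $P_1,P_2,\ldots$ with the following property. For $k$ in an infinite set of positive integers, let $B_k=[b_{k1},\ldots,b_{kq}]$ be adapted with $P_k(B_k)\ne0$, and let $\|w_k\|=1$. If $w_k(b_{ki})\to\lambda_i$ for all $i$ and $h^\infty(w_k)\to\eta\in\R$, then
\begin{equation}\label{eq:one}
 \sum_i\mu_i\sigma(\lambda_i)+\eta\ge0 .
\end{equation}
In case of equality, $\eta=0$ and $\lambda_1+\cdots+\lambda_{q_j}\ge0$ for all $j$.
\end{Lemma}

\begin{proof}[\bf Proof]
For $c\in\R$ let
\[
 C_c:=\{u\in\RR:\ u\ge v\text{ for some }v\in\RR\text{ with }h^\infty(v)\le c\}.
\]
This set is convex. Indeed, let $(v_s)$ and $(u_s)$ be geodesics with $v_0\le u_0$ and $v_1\le u_1$, and let $B$ split both $u_0$ and $u_1$. Then $v_s(b_i)$ is convex and $u_s(b_i)$ is affine in $s$. So $v_s\le u_s$ by \eqref{eq:order}, and convexity of $h^\infty$ gives the claim.

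Let $P_k$ be the product of the polynomials from Theorem~\ref{thm:jensen} for $\epsilon=1/k$ and the sets $C_c$ with $c\in k^{-1}\mathbb{Z}\cap[-k,k]$. Put $\lambda^{(k)}:=(w_k(b_{ki}))_i\in[-1,1]^q$. By \eqref{eq:order}, $w_{B_k,\lambda^{(k)}}\in C_c$ whenever $c\ge h^\infty(w_k)$. For large $k$, Theorem~\ref{thm:jensen} therefore provides $v_k\in\RR$ with
\begin{equation}\label{eq:vk}
 v_k\le w_{\bar\lambda^{(k)}}+1/k
 \qquad\text{and}\qquad h^\infty(v_k)\le h^\infty(w_k)+1/k .
\end{equation}
By Lemma~\ref{lem:slopes}(ii), \eqref{eq:star} and Lemma~\ref{lem:iso}, there is a $c_o>0$ such that
\[
 c_o\limsup_k\|v_k\|\le\limsup_kf_{Q^*}^\infty(v_k)
 \le\sum_i\mu_i\sigma(\bar\lambda_i)+\eta
 \le\sum_i\mu_i\sigma(\lambda_i)+\eta .
\]
This proves \eqref{eq:one}. In case of equality, $\|v_k\|\to0$. Then \eqref{eq:vk} and Lemma~\ref{lem:slopes}(i) give $\bar\lambda\ge0$ and $\eta\ge0$. Since $\sum_i\mu_i\sigma(\bar\lambda_i)+\eta=0$, it follows that $\eta=0$. The claim about partial sums follows from $\bar\lambda\ge0$ and Lemma~\ref{lem:iso}.
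\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Since $w(Gx)\le w(\W_j)$ for $x\in E_j$, we have $f_{Q^G}^\infty\le f_{Q^*}^\infty$. This proves (a).

In (b) we may assume $a_\infty<\infty$. Otherwise consider the losses $\rho_k(s):=k(\log s)^+-a_0(\log s)^-$ with $k>a_0$, whose $\psi$-functions are non-constant. The corresponding slopes increase to those for $\rho$. By Lemma~\ref{lem:slopes}(iii), the hypothesis holds for some $\rho_k$, and the conclusion for $\rho_k$ implies that for $\rho$.

\emph{Step 1: A countable family of random bases.}
If $\psi$ is non-constant, let $\QQ:=\{Q\}$. Otherwise let $\QQ$ consist of $Q$ and the distributions with $Q$-densities $1\pm\delta\chi_{j,S}$, where
\[
 \chi_{j,S}:=1_{E_j}\bigl(1_S-Q(S\,|\,E_j)\bigr),
\]
$p_j>0$, and $S$ is a box with rational corners. These distributions have the layer masses $p_j$. By stability, they satisfy \eqref{eq:layer} for a small fixed $\delta>0$. For each $Q'\in\QQ$ choose a random basis $B^{Q'}$ as in Lemma~\ref{lem:flag}, always with the same fixed vectors.

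\emph{Step 2: Consequences of a failure of (b).}
For fixed adapted $B$, the polynomial $G\mapsto P_k(GB)$ is nonzero. By Fubini's theorem, almost every $G\in\GG$ satisfies, for all $k$,
\begin{equation}\label{eq:good}
 P_k(GB^{Q'})\ne0\quad\text{almost surely, for every }Q'\in\QQ .
\end{equation}
If the first assertion of (b) fails, we find such a $G$ and a rate function $w$ with $\|w\|=1$ and $f_{Q^G}^\infty(w)\le0$. In this case put $G_k:=G$ and $w_k:=w$ for all $k$.

If $Q$ has finite support, all $B^{Q'}$ take their values in one finite set. For fixed $k$, \eqref{eq:good} then holds outside the zero set of a single nonzero polynomial. So if the second assertion fails, we find for each $k$ a matrix $G_k$ satisfying \eqref{eq:good} and a rate function $w_k$ with $\|w_k\|=1$ and $f_{Q^{G_k}}^\infty(w_k)\le0$.

In both cases $h^\infty(w_k)$ is bounded, by \eqref{eq:slope} and Lemma~\ref{lem:slopes}(i). Along a subsequence, $h^\infty(w_k)\to\eta$ and $w_k(G_kx)\to z(x)\in[-1,1]$. Here $x$ ranges over $\R^q\setminus\{0\}$ in the first case, and over the finitely many possible basis vectors in the second. Apply Lemma~\ref{lem:one} to the bases $G_kB^{Q'}$ and take expectations. This gives
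\begin{equation}\label{eq:allQ}
 \int_{x\ne0}\sigma(z)\,dQ'+\eta\ge0\quad\text{for all }Q'\in\QQ .
\end{equation}
For $Q'=Q$, the left hand side is $\lim_kf_{Q^{G_k}}^\infty(w_k)\le0$, so it vanishes. Write $B^Q=[b_1,\ldots,b_q]$ and $\lambda_i:=z(b_i)$. Then equality holds in \eqref{eq:one} almost surely. Hence $\eta=0$, and almost surely
\[
 \sum_i\mu_i\sigma(\lambda_i)=0,\qquad T_j:=\lambda_1+\cdots+\lambda_{q_j}\ge0\ \text{ for all }j .
\]
With $\theta_{m+1}:=0$ and $\sigma(t)=a_0t+(a_\infty-a_0)t^+$, summation by parts yields
\begin{equation}\label{eq:zero}
 a_0\sum_{j=1}^m(\theta_j-\theta_{j+1})T_j+(a_\infty-a_0)\sum_i\mu_i\lambda_i^+=0,
\end{equation}
and all summands are non-negative.

\emph{Step 3: Almost surely, $\lambda_i\le0$ whenever $\mu_i>0$.}
If $a_0<a_\infty$, this is immediate from \eqref{eq:zero}. If $a_0=a_\infty>0$, then \eqref{eq:zero} shows that $T_j=0$ whenever $p_j>0$. So $\lambda$ sums to zero on each such block. Moreover, $\sigma$ is linear, and equality in \eqref{eq:allQ} at $Q$ forces $\int z\chi_{j,S}\,dQ=0$ for all $j$ and $S$. Thus $z$ is $Q$-almost surely constant on each layer. Hence $\lambda$ is almost surely constant, and therefore zero, on each block with $p_j>0$.

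Finally, fix one realization of $B^Q$ with this property. If $p_j>0$, then
\[
 w_k(\W_j)=\max_{i\le q_j}w_k(G_kb_i)\to\max_{i\le q_j}\lambda_i\le0 .
\]
Together with $\eta=0$ and \eqref{eq:star}, this gives $\limsup_kf_{Q^*}^\infty(w_k)\le0$. As $\|w_k\|=1$, this contradicts Lemma~\ref{lem:slopes}(ii).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:spectral}]
By convexity and symmetry, $\phi$ is finite at some constant vector. Using rays from the corresponding multiple of $I_q$, we get $\pi^\infty(w)=\phi^\infty(\gamma)$, where $\gamma_1\le\cdots\le\gamma_q$ are the weights of $w$. So the left hand side of \eqref{eq:spectral} is $f_Q^\infty(w_t)$, and \eqref{eq:spectral} is necessary.

Suppose for a moment that $m=1$, $\psi\equiv a$ and $\sum_i\gamma_i=0$. Write $w=w_{B,\gamma}$ and $\V_k:=\mathrm{span}(b_1,\ldots,b_k)$. Summation by parts gives
\begin{equation}\label{eq:abel}
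 f_Q^\infty(w)=a\sum_{k=1}^{q-1}\bigl(k\theta_1-Q(\V_k\setminus\{0\})\bigr)(\gamma_{k+1}-\gamma_k)+\phi^\infty(\gamma).
\end{equation}
In the degenerate case, let $\V_k$ violate stability and let $\gamma$ jump only at $k$. Then \eqref{eq:abel} vanishes, so $f_Q$ is not g-coercive.

Now assume \eqref{eq:spectral} and non-degeneracy, and let $w\ne0$. For any basis, the increasing rearrangement of $(w(b_i))_i$ dominates $\gamma$ componentwise. Since $\mu$ is non-negative and non-increasing, the random basis of Lemma~\ref{lem:flag} and the rearrangement inequality give
\begin{equation}\label{eq:rearr}
 f_Q^\infty(w)\ge\sum_i\bigl(\mu_i\sigma(\gamma_i)-\gamma_i\bigr)+\phi^\infty(\gamma).
\end{equation}
The right hand side is convex in $\gamma$ and invariant under permutations within blocks. So it does not increase when $\gamma$ is replaced with the vector $t\in\KK$ of its block averages. If $t\ne0$, then $f_Q^\infty(w)>0$ by \eqref{eq:spectral}.

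If $t=0$, then $m=1$, because $\gamma$ is non-decreasing and nonzero. Furthermore, $\sum_i\gamma_i=0$, $\theta_1>0$ and $\phi^\infty(\gamma)\ge0$. If $\psi$ is non-constant, the sum in \eqref{eq:rearr} is positive. If $\psi$ is constant and the layer is stable, then \eqref{eq:abel} is positive. In the remaining case $\pi$ is not a function of $\det\Sigma$, and it suffices to show $\phi^\infty(\gamma)>0$. The permutations of $\gamma$ span the hyperplane $H:=\{\lambda:\sum_i\lambda_i=0\}$ and sum to zero, so they generate $H$ as a convex cone. If $\phi^\infty(\gamma)=0$, then $\phi^\infty\le0$ on $H$. This makes $\phi$ invariant under translations by $H$, so $\pi$ would be a function of $\det\Sigma$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:unique}]
A function with exactly one minimizer is g-coercive by Lemma~\ref{lem:slopes}(ii). For the converse, suppose that $\Sigma(t)=\Sigma_{B,\lambda}(t)$, $0\le t\le1$, joins two different minimizers. Then $f_Q$ is constant on this segment. Hence the convex functions $\pi(\Sigma(t))$ and, for $Q$-almost all $x\ne0$, $\rho(x^\top\Sigma(t)^{-1}x)$ are affine on $[0,1]$.

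Under (i) or (ii) we have $\psi>0$, so $\rho\circ\exp$ is strictly increasing and convex. Therefore $\log\sum_i(B^{-1}x)_i^2e^{t\lambda_i}$ is affine on $[0,1]$ as well. This means that $x\in\mathrm{span}(b_i:\lambda_i=c(x))$ for some number $c(x)$, and
\begin{equation}\label{eq:flat}
 x^\top\Sigma(t)^{-1}x=e^{c(x)t}\,x^\top\Sigma(0)^{-1}x\quad\text{for all }t\in\R .
\end{equation}
If $\psi$ is strictly increasing, then $c(x)=0$. So under (i), $L_\rho(\Sigma(t),Q)$ is affine on $\R$.

Under (ii), $c(x)$ is almost surely equal to a constant $c$, and we may orient the segment so that $c\ge0$. If $c>0$, then $\psi$ is constant on an interval with left endpoint $x^\top\Sigma(0)^{-1}x$, and hence equals $a_\infty$ from there on. Whether $c=0$ or $c>0$, it follows that $L_\rho(\Sigma(t),Q)$ is affine on $[0,\infty)$.

By rigidity, $f_Q(\Sigma(t))$ is affine, and thus constant, on $[0,\infty)$. So $f_Q$ is not g-coercive.
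\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:samples}]
By \eqref{eq:slope}, $g_n$ is g-coercive if and only if
\begin{equation}\label{eq:gauss}
 h^\infty(w)>0\quad\text{for all }w\ne0\text{ with }w(\W)\le0 .
\end{equation}
For scale-invariant $\pi$ we also have
\begin{equation}\label{eq:shift}
 h^\infty(w+c)=h^\infty(w)-qc\quad\text{for }c\in\R .
\end{equation}

\emph{Part (a).}
Consider the open set of samples $X=[x_1,\ldots,x_n]$ in which any $\min(n,q)$ vectors are linearly independent. It has full measure, and on it $\W_1=\W$ and $p_1=1$. Let $N$ be the set of these samples for which $f_{Q_n^*}$ is g-coercive but $f_{Q_n}$ is not.

Each of the two coercivity conditions is open in $X$. Indeed, it says that the minimum over some sphere around a fixed point $\Sigma_o$ with $\pi(\Sigma_o)<\infty$ exceeds the value at $\Sigma_o$, and the unpenalized terms are jointly continuous in $(\Sigma,X)$. So $N$ is a Borel set.

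If $n\ge q$, Theorem~\ref{thm:main}(b) shows that, for each $X$ considered, $GX\notin N$ for almost all $G\in\R^{q\times q}$. If $n<q$, the equation $GX=XA$ defines a linear surjection $G\mapsto A$ from the span of $\GG$ onto $\R^{n\times n}$. Hence $XA\notin N$ for almost all $A$. In both cases Fubini's theorem shows that some nonsingular linear image of $N$ is a null set, and so is $N$. With Theorem~\ref{thm:main}(a), we conclude that for almost all samples, $f_{Q_n}$ is g-coercive if and only if
\begin{equation}\label{eq:sill}
 f_{Q_n^*}^\infty(w)=a_\infty w(\W)^++h^\infty(w)>0\quad\text{for all }w\ne0 .
\end{equation}

By homogeneity, \eqref{eq:gauss} and $a_\infty>a_\pi(\W)$ imply \eqref{eq:sill}. Conversely, \eqref{eq:sill} implies \eqref{eq:gauss}. Lemma~\ref{lem:slopes}(iii), applied to the losses $a(\log s)^+$ with $a\uparrow a_\infty$, shows that \eqref{eq:sill} remains true with some $a\in(0,a_\infty)$ in place of $a_\infty$. Thus $a_\pi(\W)\le a<a_\infty$. The case $a_\infty=\infty$ shows that \eqref{eq:gauss} implies $a_\pi(\W)<\infty$.

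Finally, under \eqref{eq:gauss} and \eqref{eq:shift} we have $h^\infty(w)=h^\infty(w-1)-q\ge-q$ whenever $w(\W)\le1$. Equality holds for $w\equiv1$, so $a_\pi(\W)=q$.

\emph{Part (b).}
The argument is a variant of Minty's parametrization of monotone sets \cite{Minty}. Fix nonzero vectors $y_1,\ldots,y_n$. For $r,\tau\in\R^n$, let $f^r$ be the function $f_{Q_n}$ for the sample $(e^{r_i/2}y_i)_i$, and let $g^\tau$ be the function $g_n$ for the sample $(e^{\tau_i/2}y_i)_i$. By assumption and Fubini's theorem, for almost all $y$ the set $M$ of all $\tau$ for which $g^\tau$ has several minimizers is a null set. Fix such a $y$.

Let $\Sigma$ minimize $f^r$, and put
\[
 u_i:=\log(y_i^\top\Sigma^{-1}y_i),\qquad\omega_i:=\psi(e^{r_i+u_i})>0,\qquad\tau_i:=\log\omega_i-u_i .
\]
By \eqref{eq:flat} with $c(x)=0$, whose derivation did not use rigidity, these numbers are the same for all minimizers of $f^r$. The three g-convex functions $f^r$, $g^\tau$ and
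\[
 \ell_\omega(\Gamma):=n^{-1}\sum_i\omega_i\log(y_i^\top\Gamma^{-1}y_i)+h(\Gamma)
\]
are sums of $h$ and differentiable functions with a common derivative at $\Sigma$. So $\Sigma$ minimizes all three. In particular, $\tau\in M$ if $f^r$ has several minimizers.

Let $(r',\Sigma',u',\omega',\tau')$ be another such tuple. Adding $\ell_\omega(\Sigma)\le\ell_\omega(\Sigma')$ and $\ell_{\omega'}(\Sigma')\le\ell_{\omega'}(\Sigma)$ gives $(\omega-\omega')^\top(u-u')\le0$. If all $\omega_i,\omega_i'$ lie in a compact interval $J\subset(a_0,a_\infty)$, then
\[
 (\omega-\omega')^\top(\tau-\tau')\ge(\omega-\omega')^\top(\log\omega-\log\omega')\ge\|\omega-\omega'\|^2/\max J .
\]
Among such tuples, $\omega$ is therefore a Lipschitz function of $\tau$. So is $r$, because $r_i=\tau_i+\log(\psi^{-1}(\omega_i)/\omega_i)$. Hence the set of all $r$ for which $f^r$ has several minimizers is a countable union of Lipschitz images of subsets of $M$. It is thus a null set.

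A second application of Fubini's theorem finishes the proof. The sets of samples with several minimizers are measurable, being projections of $\sigma$-compact sets of triples $(X,\Sigma,\Sigma')$.

\emph{Part (c).}
By \eqref{eq:shift}, the slope
\[
 F_n(w):=f_{Q_n}^\infty(w)=\frac qn\sum_{i=1}^nw(x_i)+h^\infty(w)
\]
does not change when a constant is added to $w$. So g-coercivity on $\Mq$ means that $F_n(w)>0$ for all non-constant $w$. This implies \eqref{eq:gauss} for non-constant $w$. For negative constants, \eqref{eq:gauss} follows from \eqref{eq:shift}.

Now let $g_n$ be g-coercive for almost all samples. Apply (a) to the losses $(q+1/k)(\log s)^+$ and let $k\to\infty$. For almost all samples we get $F_n(w)\ge0$ for all $w\ge0$, and hence for all $w$.

For almost all samples of size $n+1$, this inequality and \eqref{eq:gauss} hold for every subsample of size $n$. The slope $F_{n+1}$ is the average of the $n+1$ corresponding slopes. If $F_{n+1}(w)\le0$, all of them vanish at $w$, so $w(x_1)=\cdots=w(x_{n+1})=:c$. Then $w-c\le0$ on the span of the sample, and $h^\infty(w-c)=0$. By \eqref{eq:gauss}, $w$ is constant.
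\end{proof}

\appendix

\section{Auxiliary Results}
\label{sec:aux}

\subsection{Random bases}

For measures with finite support, the following lemma is Edmonds' description of the base polytope of a linear matroid \cite{Edmonds}.

\begin{Lemma}\label{lem:basis}
Let $\U\subsetneq\W$ be subspaces and $d:=\dim\W-\dim\U$. Call a finite measure $R$ on $\W\setminus\U$ even with level $\theta$ if
\[
 R(\V)\le\theta(\dim\V-\dim\U)\quad\text{for }\U\subset\V\subset\W,
\]
with equality for $\V=\W$. If $R$ is even with level $\theta>0$, there is a random basis $b_1,\ldots,b_d$ of $\W$ modulo $\U$ such that $R=\theta\sum_i\LL(b_i)$.
\end{Lemma}

\begin{proof}[\bf Proof]
For a finite measure $\nu$ on the set of bases of $\W$ modulo $\U$, let $|\nu|$ be its mass and $\hat\nu$ the sum of its $d$ marginals. Consider all $\nu$ such that $R-\hat\nu$ is a non-negative even measure, necessarily with level $\theta-|\nu|$. This family contains $0$, has bounded masses and is closed under increasing limits. By Zorn's lemma it has a maximal element $\nu$. If $|\nu|=\theta$, then $\nu/\theta$ is the required distribution. Otherwise we replace $R$ with $R-\hat\nu$. So it suffices to show that the family has a nonzero element whenever $\theta>0$.

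Choose a maximal chain $\U=\V_0\subsetneq\cdots\subsetneq\V_s=\W$ of subspaces for which equality holds, and put $d_l:=\dim\V_l-\dim\V_{l-1}$. By maximality and upper semicontinuity, there is a $\delta>0$ such that
\begin{equation}\label{eq:gap}
 R(\V\setminus\V_{l-1})\le\theta(\dim\V-\dim\V_{l-1})-\delta
 \quad\text{for }\V_{l-1}\subsetneq\V\subsetneq\V_l .
\end{equation}
Form the product measure which has, for each $l$, exactly $d_l$ factors equal to the restriction of $R$ to $\V_l\setminus\V_{l-1}$. Let $\nu_o$ be its restriction to the bases modulo $\U$. By \eqref{eq:gap} and Fubini's theorem, $\nu_o\ne0$. Also, $\hat\nu_o$ is bounded by a multiple of $R$.

For small $\epsilon>0$, the measure $R':=R-\epsilon\hat\nu_o$ is non-negative. With $\theta':=\theta-\epsilon|\nu_o|$ it satisfies $R'(\V_l\setminus\V_{l-1})=\theta'd_l$. If $\epsilon|\nu_o|d\le\delta$, then \eqref{eq:gap} gives
\[
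 R'(\V\setminus\V_{l-1})\le\theta'(\dim\V-\dim\V_{l-1})\quad\text{for }\V_{l-1}\subset\V\subset\V_l .
\]
For arbitrary $\U\subset\V\subset\W$, apply this bound to the spaces $(\V\cap\V_l)+\V_{l-1}$ and sum over $l$:
\[
 R'(\V)\le\theta'\sum_{l=1}^s\bigl(\dim(\V\cap\V_l)-\dim(\V\cap\V_{l-1})\bigr)=\theta'(\dim\V-\dim\U).
\]
So $R'$ is even, and $\epsilon\nu_o$ belongs to the family.
\end{proof}

\subsection{Projection onto the cone $\KK$}

The last lemma rests on the usual optimality conditions of isotonic regression.

\begin{Lemma}\label{lem:iso}
Let $\lambda\in\R^q$ and $a_\infty<\infty$. Then $\Delta_j:=\sum_{i\le q_j}(\lambda_i-\bar\lambda_i)\ge0$ for all $j$, and
\[
 \sum_i\mu_i\sigma(\bar\lambda_i)\le\sum_i\mu_i\sigma(\lambda_i).
\]
\end{Lemma}

\begin{proof}[\bf Proof]
Let $t_j$ be the value of $\bar\lambda$ on $J_j$. We have $(\lambda-\bar\lambda)^\top v\le0$ whenever $\bar\lambda+\epsilon v\in\KK$ for small $\epsilon>0$. The directions $v=\pm(1_{[i\le q_j]})_i$ show that $\Delta_j\ge0$, with equality if $j=m$ or $t_j<t_{j+1}$.

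Put $s_j:=\sigma'(t_j+)\ge0$ and $\Delta_0:=0$. By convexity of $\sigma$,
\[
 \sum_i\mu_i\bigl(\sigma(\lambda_i)-\sigma(\bar\lambda_i)\bigr)
 \ge\sum_{j=1}^m\theta_js_j(\Delta_j-\Delta_{j-1})
 =\sum_{j=1}^{m-1}(\theta_js_j-\theta_{j+1}s_{j+1})\Delta_j .
\]
If $\Delta_j>0$, then $s_j=s_{j+1}$. Since $\theta_j>\theta_{j+1}$, every summand on the right is non-negative.
\end{proof}

\end{document}
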